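# Feedforward Hebbian Learning Forms Exact Topographic Maps from Small Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hebbian learning with fixed lateral excitation and inhibition is proved to turn small random weights into an exact topographic map. The network has balanced sigmoid units, and its stimuli and units lie on rings or on rotationally symmetric sheets such as annuli. The result holds arbitrarily far from the onset of instability and for arbitrarily weak lateral excitation. It needs no annealing and no topographic bias. The proof rests on a measure of distortion that learning cannot increase, together with Troyer's Lyapunov function. For large finite rings, the preferred stimuli of all units end up in exact cyclic order with high probability.

**Keywords**—Hebbian learning, Self-organization, Topographic maps, Neural fields, Lyapunov functions, Invariant cones, Pinwheels.

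## 1. INTRODUCTION

The standard explanation of ordered maps in the brain is a two layer network with Hebbian feedforward weights and fixed lateral weights, excitatory at short range and inhibitory at long range (Malsburg, 1973; Willshaw & Malsburg, 1976). In simulations, neighboring units come to prefer neighboring stimuli. Troyer (1996) constructed a Lyapunov function for networks of this kind with nonlinear units, and asked what they learn. A Lyapunov function does not tell us which equilibrium is reached, and there can be a great many disordered equilibria.

Mathematical work on map formation in these networks has been local. Takeuchi and Amari (1979) and Amari (1980) constructed a topographic equilibrium and tested its stability, and Bressloff (2005) extended their analysis. Häussler and Malsburg (1983) and Güßmann, Pelster and Wunner (2007) derived amplitude equations for a related model near the parameter value at which the undifferentiated state loses stability. More recent studies linearize the response (Gale et al., 2022) or treat random initial weights by simulation (Emina & Kropff, 2026). Global ordering is known for Kohonen's algorithm on an interval (Cottrell & Fort, 1987), but that algorithm replaces the lateral dynamics by a rule for choosing a winner.

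This paper follows the learning dynamics of the recurrent network all the way from small random weights to the finished map. To my knowledge it is the first proof of this transition, in a network of this type, that is not confined to the neighborhood of a bifurcation. The main new ingredient is a family of convex cones of distorted maps that is preserved by every operation in the network, including the sigmoid.

Sections 2 and 3 give the model and an example, and Section 4 states the ordering theorem. Sections 5 and 6 present the two results behind it. Section 7 treats finite networks, and Section 8 returns to examples. Complete proofs are in the Appendix.

## 2. MODEL AND NOTATION

Stimuli are points \(x=(\theta,r)\) of \(X=\mathbb T\times X_0\), and output units are points \(y=(\varphi,\rho)\) of \(Y=\mathbb T\times Y_0\). Here \(\mathbb T=\mathbb R/2\pi\mathbb Z\) carries the uniform probability measure, and \(X_0,Y_0\) are compact metric spaces with probability measures of full support. A single point gives a *ring*, and an interval gives an annulus or a cylinder.

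Stimulus \(x\) evokes an input pattern \(\xi(x)\) in a Hilbert space. Unit \(y\) has weight vector \(W(y)\) and threshold \(b(y)\), so its *afferent input* is \(a(x,y)=W(y)\cdot\xi(x)-b(y)\). Its activity \(u\) and output \(z\) are taken at equilibrium:

\[
z=g(u),\qquad u=a+Tz,\qquad (Tz)(x,y)=\int T(y,y')z(x,y')\,dy'. \tag{1}
\]

Learning follows Troyer's averaged rule, with an optional learned threshold (\(\gamma\ge0\)):

\[
\dot W=-W+\int z\,\xi\,dx,\qquad \dot b=-b+\gamma\int z\,dx. \tag{2}
\]

Let \(S\) be the integral operator in \(x\) with kernel \(S(x,x')=\xi(x)\cdot\xi(x')-\gamma\), and write \(z=F(a)\) for the solution of (1). Then

\[
\dot a=-a+SF(a). \tag{3}
\]

We study the flow \(\Phi_t\) of (3) on the space \(\mathcal B\) of bounded Borel functions on \(X\times Y\), with the supremum norm \(\|\cdot\|\). If \(a\) converges, so do \(W\) and \(b\). Brackets and \(\|\cdot\|_2\) refer to \(L^2\).

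**(H1)** The function \(g\) is smooth and odd, \(|g|\le1\), and \(g'\) is positive and strictly decreasing on \([0,\infty)\). Its gain is \(\kappa=g'(0)\). An example is \(\tanh\kappa u\).

**(H2)** The kernel \(S\) is symmetric and has the form \(f(\cos(\theta-\theta'),r,r')\). The function \(f\) and its derivative \(f'\) in the first argument are continuous on \([-1,1]\times X_0^2\), and \(f'>0\). The same holds for \(T\), with its own profile.

Thus correlations and lateral weights decrease with angular distance. Let \(S_m\) be the operator on \(L^2(X_0)\) with kernel \(\int_{\mathbb T} f(\cos\eta,r,r')\cos m\eta\,d\eta\), and let \(\lambda_S\) be the largest eigenvalue of \(S_1\). Define \(T_m\) and \(\lambda_T\) likewise. On a ring these are just Fourier coefficients.

**(H3)** The eigenvalues of \(S_0\) are less than \(\lambda_S\), those of \(T_0\) are less than \(\lambda_T\), and

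\[
\kappa\lambda_T<1<\kappa(\lambda_S+\lambda_T). \tag{4}
\]

On a ring, the first requirement holds when threshold adaptation and uniform inhibition are strong enough. The left inequality in (4) makes the response unique and stable, as Troyer assumes. The right inequality is necessary for anything to be learned, since a nonzero equilibrium satisfies

\[
\kappa^{-1}\|z\|_2^2<\langle z,u\rangle=\langle z,(S+T)z\rangle\le(\lambda_S+\lambda_T)\|z\|_2^2 .
\]

The last hypothesis is used only to show that the finished map is stable.

**(H4)** For every even \(m\), \(2S_m\le S_{m-1}+S_{m+1}\) and \(2T_m\le T_{m-1}+T_{m+1}\) as quadratic forms.

Put \(D=g'(u)\). The derivative of \(F\) is the positive definite operator \(J=(D^{-1}-T)^{-1}\). Troyer's Lyapunov function is

\[
L=-\tfrac12\langle z,(S+T)z\rangle+\iint G(z)\,dx\,dy,\qquad G(z)=\int_0^z g^{-1}\ge0, \tag{5}
\]

and \(\dot L=\langle a-Sz,\dot z\rangle=-\langle\dot a,J\dot a\rangle\le0\).

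## 3. AN EXAMPLE: COMPETITIVE LEARNING WITH LOCAL EXCITATION

Let \(X\) and \(Y\) be rings, and for \(0<\beta<1\) let

\[
\Lambda_\beta(\eta)=\frac{1-\beta^2}{1-2\beta\cos\eta+\beta^2}.
\]

This bump becomes arbitrarily narrow as \(\beta\to1\). Take the input patterns to be the rotations of \(\sqrt{\sigma_S}\,\Lambda_{\sqrt{\beta_S}}\), and add local excitation to uniform inhibition of strength \(\lambda\):

\[
S=\sigma_S\Lambda_{\beta_S}(\theta-\theta')-\gamma,\qquad
T=\sigma_T\Lambda_{\beta_T}(\varphi-\varphi')-\lambda. \tag{6}
\]

For \(\sigma_T=0\) this is the soft competitive network of Amari and Takeuchi (1978) that Troyer analyzes. Its units are interchangeable, so it has no preferred layout. We will see that arbitrarily weak excitation suffices to lay the categories out in perfect order.

## 4. SELF-ORGANIZATION

An element \(R\in O(2)\) acts on angles by \(R\varphi=\pm\varphi+\alpha\). We call an equilibrium *topographic* if it has the form

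\[
a^*_R(x,y)=a^*(\theta-R\varphi,r,\rho),
\]

with an output \(z^*(\eta,r,\rho)\) that is even in \(\eta\) and strictly decreasing on \([0,\pi]\). Every unit then has a single-peaked tuning curve. Its preferred angle \(R\varphi\) is an isometric image of its own angular position.

Let \(v(r)\) and \(w(\rho)\) be the normalized positive eigenfunctions of \(S_1\) and \(T_1\), and put \(\mathbf n(\theta)=(\cos\theta,\sin\theta)^\top\). The fastest growing modes at \(a=0\) span a four-dimensional space. The orthogonal projection \(P\) onto it defines a \(2\times2\) matrix \(M(a)\) by

\[
Pa=v(r)w(\rho)\,\mathbf n(\theta)^\top M(a)\,\mathbf n(\varphi).
\]

These modes grow at the rate \(\mu=\kappa\lambda_S/(1-\kappa\lambda_T)-1>0\).

**Theorem 1** (Ordering Theorem). *Assume (H1)–(H3). Then (3) has a family of topographic equilibria \(\Gamma=\{a^*_R:R\in O(2)\}\) with the following property. Let \(a_0\in\mathcal B\) be any state for which \(M=M(a_0)\) is invertible, and put \(R=M(M^\top M)^{-1/2}\).*

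*(a) Learning from \(\varepsilon a_0\) reaches the map \(R\):*

\[
\lim_{\tau\to\infty}\ \limsup_{\varepsilon\to0^+}\ \big\|\Phi_{\mu^{-1}\log(1/\varepsilon)+\tau}(\varepsilon a_0)-a_R^*\big\|=0 .
\]

*(b) Assume also (H4). For every sufficiently small \(\varepsilon>0\), \(\Phi_t(\varepsilon a_0)\) converges uniformly and exponentially, as \(t\to\infty\), to a topographic equilibrium \(a^*_{R_\varepsilon}\). Moreover \(R_\varepsilon\to R\) as \(\varepsilon\to0\).*

No continuity or symmetry is required of \(a_0\). If \(a_0\) is random and \(\det M\ne0\) almost surely, the probability of converging to an exact map tends to one as \(\varepsilon\to0\). The rate \(\mu\) may be as large as we like.

Linear growth does not explain this result. It produces a multiple of \(Pa_0\), in which unit \(\varphi\) prefers the direction of \(M\mathbf n(\varphi)\). Since the singular values of \(M\) are generally unequal, this map is unevenly stretched. We must show that the nonlinear stage removes the stretching without folding, tearing or collapsing the map.

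## 5. DISTORTION

Rotations and reflections of either angle commute with (3). We may therefore assume that \(M\) is diagonal with positive entries, so that

\[
Pa_0=vw\,(M_1\cos\theta\cos\varphi+M_2\sin\theta\sin\varphi). \tag{7}
\]

Call a function of an angle *antiperiodic* if adding \(\pi\) reverses its sign. It has *cosine type* or *sine type* if it is also even or odd, respectively. Let \(\mathcal H^+\) and \(\mathcal H^-\) consist of the functions that are antiperiodic in each angle and are, respectively, even and odd under \((\theta,\varphi)\mapsto(-\theta,-\varphi)\).

Each \(a\in\mathcal H^+\) splits as \(a_1+a_2\), with the types of the two terms in (7). Each \(h\in\mathcal H^-\) splits as \(h_1-h_2\), with the types of

\[
E_1=\sin\theta\cos\varphi,\qquad E_2=\cos\theta\sin\varphi .
\]

Write \(h\succeq0\) if \(h_1,h_2\ge0\) on \(\Omega=\{0\le\theta,\varphi\le\pi/2\}\). The basic example is \(E=\sin(\theta-\varphi)=E_1-E_2\).

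For continuous \(a\in\mathcal H^+\) with continuous angular derivatives, put \(p[a]=-\partial_\theta a\) and \(q[a]=\partial_\varphi a\). For \(k\ge1\) define

\[
\mathcal C_k=\{a:\ 0\preceq p[a]\preceq kq[a],\ \ 0\preceq q[a]\preceq kp[a]\}. \tag{8}
\]

The least admissible \(k\) is the *distortion* of \(a\). The border \(a=0\) of a receptive field moves with the unit at speed \(d\theta/d\varphi=q/p\), and (8) confines this speed to \([1/k,k]\). Distortion one means that \(a\) depends on the angles only through \(\theta-\varphi\). The distortion of (7) is the condition number of \(M\).

**Theorem 2** (Distortion Theorem). *Assume (H1)–(H3). Every \(\mathcal C_k\) is forward invariant under (3), so the distortion \(k(t)\) never increases. Suppose that \(a(0)\in\mathcal C_k\), \(p[a(0)]\preceq BE\) and \(L(a(0))\le-1/B\) for some \(B>0\). Then*

\[
k(t+2)-1\le(1-c)\,(k(t)-1), \tag{9}
\]

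*and \(\|a(t)-a^*_I\|\to0\). The constant \(c>0\) and the speed of convergence depend on \(a(0)\) only through \(k\) and \(B\).*

The reason is that \(p\) and \(q\) solve the same linearized equation, and that equation preserves the order \(\succeq\). Two positive solutions of a strictly positive linear evolution become proportional. The curvature of \(g\) supplies strict positivity by mixing the two components. The function \(L\) keeps the solution away from zero, where this mixing would vanish.

The contraction principle is that of Birkhoff (1957). The idea of proving one-dimensional symmetry by comparing two derivatives comes from work on De Giorgi's conjecture (Ghoussoub & Gui, 1998).

## 6. STABILITY

A random initial state does not have the symmetries of (7), so its orbit only passes close to \(\mathcal C_k\). We therefore need stability against arbitrary perturbations.

**Theorem 3** (Stability Theorem). *Assume (H1)–(H4). There are \(\tau,\delta_0,C>0\) such that, whenever \(d=\|a-a_R^*\|\le\delta_0\), some \(R'\in O(2)\) satisfies*

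\[
\|\Phi_\tau(a)-a^*_{R'}\|\le d/2,\qquad |R'-R|\le Cd .
\]

The proof shows that the Hessian of \(L\) is positive except along rotations of the map. The order \(\succeq\) handles antiperiodic perturbations, and (H4) reduces all the others to these.

## 7. FINITE NETWORKS

Let \(X\) and \(Y\) be rings. Take \(n\) equally probable stimuli \(\theta_\alpha=2\pi\alpha/n\) and \(N\) units \(\varphi_j=2\pi j/N\), with lateral weights \(T(\varphi_j,\varphi_l)/N\). The equations are now those of Troyer (1996).

Start with zero thresholds and with weight vectors equal to \(\varepsilon\) times independent standard Gaussian vectors in the span of the patterns. The preferred angle of unit \(j\) is \(\vartheta_j=\arg\sum_\alpha a(\theta_\alpha,\varphi_j)e^{i\theta_\alpha}\).

**Theorem 4.** *Assume (H1)–(H4) and let \(0<\delta<1\). There is an \(N_0\) such that the following holds whenever \(n,N\ge N_0\) and \(0<\varepsilon<\varepsilon_0(n,N,\delta)\). With probability at least \(1-\delta\), there is a sign \(s=\pm1\) such that, for all large \(t\) and every \(j\) modulo \(N\),*

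\[
(1-\delta)\frac{2\pi}{N}\le s\,(\vartheta_{j+1}-\vartheta_j)\le(1+\delta)\frac{2\pi}{N},
\]

*where differences are taken in \((-\pi,\pi]\). In particular, the preferred angles go once around the ring, with no unit out of order.*

## 8. EXAMPLES: ANALYSIS

The Fourier coefficients of \(\Lambda_\beta\) are \(\beta^{|m|}\), which are convex for \(m\ge0\). So for \(\sigma_S,\sigma_T>0\) the network (6) satisfies (H2)–(H4) whenever

\[
\gamma>\sigma_S(1-\beta_S),\qquad \lambda>\sigma_T(1-\beta_T),\qquad
\kappa\sigma_T\beta_T<1<\kappa(\sigma_S\beta_S+\sigma_T\beta_T).
\]

The two widths are arbitrary and unrelated. If \(\kappa\sigma_S\beta_S>1\), the excitation may be arbitrarily weak.

The cosine ring \(S=\sigma_S\cos(\theta-\theta')\), \(T=\sigma_T\cos(\varphi-\varphi')-\lambda\), with \(\lambda\ge0\), satisfies (H2)–(H4) whenever (4) holds. It shows why convergence alone says little about order. If \(\kappa\sigma_S>2\), the equation \(\omega=\sigma_S\int g(\omega\cos\eta)\cos\eta\,d\eta\) has a positive root. Take any Borel function \(\vartheta\) with \(\vartheta(\varphi+\pi/2)=\vartheta(\varphi)+\pi\), and put \(a=\omega\cos(\theta-\vartheta(\varphi))\). Then \(Tg(a)=0\), so \(a\) is an equilibrium, and its layout on a quarter of the ring is completely arbitrary.

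Finally, let \(X\) and \(Y\) be planar annuli, with \(\xi(x)=x\), \(\gamma=0\) and \(T=\sigma_T\,y\cdot y'-\lambda\). Again (4) is the only condition. The limit in Theorem 1 has

\[
W(y)=\omega(\rho)\,Ry/|y|,\qquad u=\big(\omega(\rho)r+\omega_1(r)\rho\big)\cos\eta,\qquad \eta=\theta-R\varphi,
\]

with \(\omega,\omega_1>0\). By (2), \(\omega(\rho)\) solves

\[
\omega=\int g\big((\omega r+\omega_1(r)\rho)\cos\eta\big)\,r\cos\eta\,dx .
\]

The right side is concave in \(\omega\ge0\), positive at \(\omega=0\), and strictly increasing in \(\rho\). Hence \(\omega(\rho)\) is strictly increasing. The learned map \(y\mapsto W(y)\) is therefore a homeomorphism of the two-dimensional sheet onto an annulus in weight space, and the preferred angles form a pinwheel.

## 9. DISCUSSION

Two different quantities govern learning in these networks. The Lyapunov function keeps the response from dying out. The distortion keeps the map from folding or tearing and then drives it to an isometry. Of the initial weights, only an element of \(O(2)\) is remembered.

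Troyer observed that the environment dominates \(L\) when \(S\) is much larger than \(T\). Theorem 1 shows that even then the lateral weights dictate the arrangement of the categories, provided the initial weights are small enough.

The theorems have definite limits. They say nothing about large initial weights. They use the rotational symmetry of a single angle, and do not cover maps between spheres or general sheets. Under (H1) each unit responds positively to half of all stimulus angles. The sharply localized, multistable regime, in which Takeuchi and Amari found that the smooth map can be unstable, is not covered. Finally, (H4) is only a sufficient condition for stability. It fails for narrow Gaussian-shaped kernels, for which I have proved only part (a) of Theorem 1.

## NOMENCLATURE

- \(a,u,z\): afferent input, activity, output
- \(\mathcal C_k\): cone of states with distortion at most \(k\)
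- \(D,J\): slope \(g'(u)\), derivative of the response map \(F\)
- \(\Gamma\): family of topographic equilibria \(a_R^*\)
- \(L\): Lyapunov function
- \(\lambda_S,\lambda_T\): leading eigenvalues of \(S\) and \(T\)
- \(P,M,\mu\): projection onto the fastest modes, their coefficients, their growth rate
- \(p,q\): the derivatives \(-\partial_\theta a\) and \(\partial_\varphi a\)
- \(S,T\): input correlation kernel, lateral kernel

## APPENDIX

The letters \(c,C\) denote positive constants that may change from line to line. The sign \(\asymp\) means that two quantities bound each other up to such constants.

### A1. Preliminary Lemmas

**Lemma 1.** *(i) On functions of cosine type, restricted to \(0\le\theta\le\pi/2\), the operator \(S\) has a symmetric kernel \(K\asymp\cos\theta\cos\theta'\). On functions of sine type it has a symmetric kernel \(K\asymp\sin\theta\sin\theta'\).*

*(ii) The eigenvalue \(\lambda_S=\|S_1\|>0\) of \(S_1\) is simple and has a positive continuous eigenfunction. For \(m\ge2\) the operator norm of \(S_m\) is less than \(\lambda_S\).*

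*The same statements hold for \(T\).*

**Proof.** Let \(f_o\) be the odd part of \(f\) in its first argument, and put \(U=\cos\theta\cos\theta'\), \(U'=\sin\theta\sin\theta'\). Summing over the four points \(\pm\theta',\pi\pm\theta'\) gives

\[
K=2\,[f_o(U+U')\pm f_o(U-U')],
\]

with the plus sign for cosine type. Since \(f_o\) is odd and \(f_o'\asymp1\), (i) follows.

Integration by parts gives

\[
S_m(r,r')=\frac1m\int f'(\cos\eta,r,r')\sin\eta\,\sin m\eta\,d\eta .
\]

So \(S_1\) has a positive kernel, and Jentzsch's theorem applies to it. For \(m\ge2\) we have \(|\sin m\eta|<m|\sin\eta|\) almost everywhere. Hence \(|S_m(r,r')|<S_1(r,r')\) on the compact set \(X_0^2\). ∎

With (H3), it follows that \(\lambda_S\) and \(\lambda_T\) are the largest eigenvalues of the compact operators \(S\) on \(L^2(X)\) and \(T\) on \(L^2(Y)\). Each has multiplicity two.

**Lemma 2.** *Equation (1) has a unique solution \(F(a)\). The map \(F\) is smooth and globally Lipschitz on \(\mathcal B\), preserves continuity, and satisfies \(\|F(a)\|_2\le C\|a\|_2\). If \(a\) is antiperiodic in \(\varphi\), the iteration \(z\mapsto g(a+Tz)\) started at zero converges uniformly to \(F(a)\), and \(J=\sum_{j\ge0}(DT)^jD\) on functions antiperiodic in \(\varphi\).*

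**Proof.** Fix \(x\). The map \(h\mapsto Tg(a+h)\) on \(C(Y)\) has precompact range, so Schauder's theorem gives a solution. For two inputs and corresponding solutions we have, in \(L^2(Y)\),

\[
\kappa^{-1}\|z-z'\|_2^2\le\langle u-u',z-z'\rangle\le\langle a-a',z-z'\rangle+\lambda_T\|z-z'\|_2^2 .
\]

This gives uniqueness and Lipschitz dependence in \(L^2(Y)\). Since \(T\) maps \(L^2(Y)\) boundedly into \(C(Y)\), it also gives Lipschitz dependence in the supremum norm, and the preservation of measurability and continuity.

Next, \(D^{-1}-T\ge\kappa^{-1}-\lambda_T\) on \(L^2(Y)\), and \(J=D+DTJ\). So \(J\) is bounded on \(\mathcal B\), and the implicit function theorem gives smoothness. The bounds on the derivatives of \(F\) on a ball depend only on its radius, \(g\), \(\sup|T|\) and \(1-\kappa\lambda_T\).

On antiperiodic functions \(T\) has \(L^2(Y)\) norm \(\lambda_T<1/\kappa\). So the iteration and the series converge in \(L^2(Y)\), uniformly in \(x\). One more application of \(T\) makes the convergence uniform. ∎

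The flow is obtained by Picard iteration from

\[
a(t)=e^{-t}a(0)+\int_0^te^{s-t}SF(a(s))\,ds. \tag{A1}
\]

We also record an expansion at zero. If \(a=\delta Pa_0+O(\delta^2)\), then \(z=\delta\kappa(1-\kappa\lambda_T)^{-1}Pa_0+O(\delta^2)\). Hence, by (4),

\[
L=\tfrac12(\kappa^{-1}-\lambda_S-\lambda_T)\|z\|_2^2+O(\delta^3)=-c\,\delta^2\|Pa_0\|_2^2+O(\delta^3). \tag{A2}
\]

The linearization \(A=-I+SJ\) of (3) is self-adjoint for the inner product \(\langle h,Jh'\rangle\). The next lemma transfers spectral information to the supremum norm.

**Lemma 3.** *Let \(A\) be the linearization at a continuous equilibrium. Suppose its \(L^2\) spectrum lies in \((-\infty,\nu)\cup\{\mu_0\}\), where \(-1<\nu<\mu_0\) and \(\mu_0\) has finite multiplicity and continuous eigenfunctions. If \(\Pi\) is the projection belonging to \(\mu_0\), then*

\[
\|e^{tA}h-e^{\mu_0t}\Pi h\|\le Ce^{\nu t}\|h\| .
\]

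*The operators \(A_y=-I+SD(\cdot,y)\) satisfy \(\|e^{tA_y}\|\le Ce^{\nu t}\) on bounded functions of \(x\), uniformly in \(y\).*

**Proof.** Choose \(\nu'\in(-1,\nu)\) above the spectrum other than \(\mu_0\). Write \(A=A'+SDTJ\), where \(A'=-I+SD\). The operator \(SDT\) has a continuous kernel on \((X\times Y)^2\). So \(SDTJ\) is compact on \(L^2\) and bounded from \(L^2\) to \(\mathcal B\).

The operator \(A'\) is self-adjoint for \(\langle h,Dh'\rangle\). It commutes with multiplication by functions of \(\varphi\), so it has no eigenvalue of finite multiplicity. Its whole spectrum is therefore essential, equals the essential spectrum of \(A\), and lies below \(\nu'\). By continuity in \(y\), so does the spectrum of each \(A_y\).

Thus \(e^{tA_y}=O(e^{\nu't})\) on \(L^2(X)\). Variation of constants gives the same bound in the supremum norm, because \(S\) maps \(L^2(X)\) into \(C(X)\). Finally, if \(\Pi h=0\) then \(\|e^{tA}h\|_2\le Ce^{\nu't}\|h\|\), and so

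\[
e^{tA}h=e^{tA'}h+\int_0^te^{(t-s)A'}SDTJ\,e^{sA}h\,ds
\]

has supremum norm at most \(C(1+t)e^{\nu't}\|h\|\). ∎

Let \(\mathcal A\subset\mathcal H^+\) consist of the continuous functions of \((\eta,r,\rho)\) that have cosine type in \(\eta=\theta-\varphi\). Order them by their values on \(0\le\eta\le\pi/2\), and put \(a_\circ=vw\cos\eta\). The next proof uses the concavity method of Krasnosel'skii (1964).

**Lemma 4.** *There is an equilibrium \(a^*\in\mathcal A\) that attracts uniformly each set \(\mathcal I=\{a\in\mathcal A:\delta a_\circ\le a\le a_\circ/\delta\}\), \(0<\delta<1\).*

**Proof.** We may take \(\delta\) small. By Lemma 1, evaluated at \(\varphi=0\) or at \(\theta=0\), both \(S\) and \(T\) preserve the order on \(\mathcal A\), and \(|Sh|\le C\|h\|\cos\eta\) for \(0\le\eta\le\pi/2\). By Lemma 2, \(F\) also preserves the order. Moreover

\[
SF(\delta a_\circ)=\delta(1+\mu)a_\circ+O(\delta^2)\cos\eta\ \ge\ \delta a_\circ,
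\qquad SF(a)\le C\cos\eta .
\]

So \(SF\) maps the closed convex set \(\mathcal I\) into itself, and \(\mathcal I\) is forward invariant by (A1).

For \(0<\beta<1\) and \(u>0\), (H1) gives \(g(\beta u)>\beta g(u)\). Hence the relation \(a'\ge\beta a\ge0\) is preserved by \(g,S,T\), and therefore by \(F\) and the flow. Any two solutions in \(\mathcal I\) satisfy it initially with \(\beta=\delta^2\).

Suppose it holds at time \(t\) with \(\delta^2\le\beta\le\beta_0<1\). At later times \(z'-\beta z\ge g(\beta u)-\beta g(u)\ge0\). For \(\eta\le\pi/4\) this is at least \(c\), since \(u\asymp1\) there. By (A1) and Lemma 1,

\[
a'(t+1)-\beta a(t+1)\ge c\cos\eta\ge c'a(t+1),
\]

where \(c'>0\) depends only on \(\delta\) and \(\beta_0\). So \(\beta\) can be raised above any \(\beta_0<1\) in bounded time. The diameters of the nested sets \(\Phi_t(\mathcal I)\) therefore tend to zero. Their closures meet in one point, which is an equilibrium. It does not depend on \(\delta\), because the sets \(\mathcal I\) are nested. ∎

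### A2. Proof of the Distortion Theorem

The components of \(p\) and \(q\) are

\[
p_1=-\partial_\theta a_1,\quad p_2=\partial_\theta a_2,\quad q_1=\partial_\varphi a_2,\quad q_2=-\partial_\varphi a_1 .
\]

The function \(a_1\) vanishes when either angle is \(\pi/2\), and \(a_2\) vanishes when either angle is zero. So every \(a\in\mathcal C_k\) has \(a_1,a_2\ge0\) on \(\Omega\). All inequalities between components below refer to \(\Omega\).

*Step 1: invariance.* The set \(\mathcal C_k\) is a convex cone. The operators \(S\) and \(T\) commute with angular derivatives and preserve \(\succeq\), by Lemma 1. So they preserve \(\mathcal C_k\).

Let \(u\in\mathcal C_k\), \(D=g'(u)\) and \(h\in\mathcal H^-\). Evaluating \(Dh\) at \((\theta,\varphi)\) and at \((\theta,-\varphi)\) gives

\[
\begin{pmatrix}(Dh)_1\\(Dh)_2\end{pmatrix}
=\begin{pmatrix}D_+&D_-\\D_-&D_+\end{pmatrix}\begin{pmatrix}h_1\\h_2\end{pmatrix},
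\qquad D_\pm=\frac{g'(u_1-u_2)\pm g'(u_1+u_2)}2 . \tag{A3}
\]

Since \(|u_1-u_2|\le u_1+u_2\), (H1) gives \(D_\pm\ge0\). So \(D\) preserves \(\succeq\). Now \(g(u)\in\mathcal H^+\) because \(g\) is odd, and

\[
p[g(u)]=Dp[u],\qquad q[g(u)]=Dq[u].
\]

Therefore \(g(u)\in\mathcal C_k\).

By Lemma 2 and (A1), \(F\) and \(\Phi_t\) preserve the uniform closure of \(\mathcal C_k\). On that closure the inequalities (8) hold in the sense of distributions. Also, \(F\) and \(\Phi_t\) are smooth maps that commute with both rotations, so they preserve continuous angular differentiability. Hence they preserve \(\mathcal C_k\) itself. For the same reason, \(p=p[a(t)]\) and \(q=q[a(t)]\) both solve

\[
\dot h=-h+SJ(t)h. \tag{A4}
\]

*Step 2: upper bounds.* We claim that every \(z\in\mathcal C_k\) with \(|z|\le1\) satisfies

\[
Sp[z]\preceq CkE,\qquad Tq[z]\preceq CkE. \tag{A5}
\]

Lemma 1 and integration by parts give

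\[
(Sp[z])_1\le C\sin\theta\int z_1\,dx',\qquad (Sp[z])_2\le C\cos\theta\int z_2\,dx',
\]

with integrals over \(0\le\theta'\le\pi/2\). For fixed \(r',\rho\), the cone inequality \(q_2\le kp_2\) gives

\[
\int_0^{\pi/2}z_1(\theta',\varphi)\,d\theta'
\le k\int_\varphi^{\pi/2}\!\!\int_0^{\pi/2}\partial_\theta z_2\,d\theta'\,d\varphi'
\le Ck\cos\varphi .
\]

In the same way, \(q_1\le kp_1\) integrated over \([0,\varphi]\) gives \(\int z_2\,d\theta'\le Ck\sin\varphi\). This proves the first half of (A5). Exchanging the two angles proves the second.

From now on constants may depend on \(k\) and \(B\). By (A1) and (A5), \(p,q\preceq CE\) for all \(t\). Integrating in \(\theta\),

\[
0\le a_1\le C\cos\theta\cos\varphi,\qquad 0\le a_2\le C\sin\theta\sin\varphi. \tag{A6}
\]

In particular \(u\) is bounded and \(D_+\ge c\).

*Step 3: neither component dies out.* Put \(\ell_j(h)=\int_\Omega h_jE_j\) and \(\ell=\ell_1+\ell_2\). Integration by parts gives

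\[
\ell_1(p)=\ell_2(q)=m_1:=\int_\Omega a_1\cos\theta\cos\varphi,\qquad
\ell_2(p)=\ell_1(q)=m_2:=\int_\Omega a_2\sin\theta\sin\varphi .
\]

Since \(L\le-1/B\) for all \(t\) and \(G\ge0\), (5) gives \(\|z\|_2\ge c\). Lemma 2 then gives \(\|a\|_2\ge c\), and (A6) gives \(m_1+m_2\ge c\). The cone inequalities give \(m_1\le km_2\) and \(m_2\le km_1\). So \(m_1,m_2\ge c\) for all \(t\).

*Step 4: mixing.* Let \(h\) solve (A4) with \(h(t)\succeq0\). Every term of the series for \(J\) preserves \(\succeq\), so \(h(s)\succeq e^{t-s}h(t)\) for \(s\ge t\). Keeping only the term \(DTD\) and using \(D_+\ge c\), we obtain

\[
h(t+1)\succeq c\int_t^{t+1}STD(s)\,h(t)\,ds. \tag{A7}
\]

By Lemma 1, \((STh')_j\ge c\,\ell_j(h')E_j\) whenever \(h'\succeq0\). Hence

\[
h_j(t+1)\ge c\,\ell_j(h(t))\,E_j,\qquad j=1,2. \tag{A8}
\]

Taking \(h=p\) shows that \(p\succeq cE\) for \(t\ge1\).

Because \(Tz\in\mathcal C_k\), we have \(u_j\ge a_j\). So for \(t\ge1\) both \(u_1\) and \(u_2\) are at least \(c\) on \(\Omega'=\{\pi/8\le\theta,\varphi\le3\pi/8\}\). Strict monotonicity of \(g'\) gives \(D_-\ge c\) on \(\Omega'\). By (A3) and (A8), for \(s\ge1\) and for both values of \(j\),

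\[
\ell_j\big(D(s)h(t+1)\big)\ge c\,\ell(h(t)).
\]

A second use of (A7) yields

\[
h(t+2)\succeq c\,\ell(h(t))\,E. \tag{A9}
\]

*Step 5: contraction.* Fix \(t\), put \(k_0=k(t)\), and apply (A9) to \(h=k_0p-q\). By Step 3, \(\ell(h(t))=(k_0-1)(m_1+m_2)\ge c(k_0-1)\). Since \(p\preceq CE\), at time \(t+2\) we have

\[
k_0p-q\succeq c(k_0-1)\,p .
\]

The same holds with \(p\) and \(q\) exchanged. This proves (9).

*Step 6: convergence.* Let \(\bar a(t)\in\mathcal A\) be the function that agrees with \(a(t)\) at \(\varphi=0\). Since \(|(\partial_\theta+\partial_\varphi)a|=|q-p|\le C(k(t)-1)\), we have \(\|a(t)-\bar a(t)\|\le Ce^{-ct}\). Since \(cE\preceq p\preceq CE\), all \(\bar a(t)\) with \(t\ge1\) lie in one set \(\mathcal I\) of Lemma 4. Therefore

\[
\|a(t+\tau)-a^*\|\le Ce^{C\tau-ct}+\sup_{a'\in\mathcal I}\|\Phi_\tau(a')-a^*\| .
\]

Choosing first \(\tau\) and then \(t\) large proves convergence, with the stated uniformity. ∎

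### A3. Proof of the Stability Theorem

We first describe \(a^*\), using only (H1)–(H3). By (A2), Theorem 2 applies to \(\delta a_\circ\in\mathcal C_1\) for small \(\delta\). The limit \(a^*=Sz^*\) is continuously differentiable in \(\eta\). So \(a^*\in\mathcal C_1\) and \(cE\preceq p[a^*]\preceq CE\). By (A5), \(p[u^*]\) satisfies the same bounds.

The function \(D_-\) is smooth in \((u_1,u_2)\) and vanishes on both axes. Hence \(D_-\le Cu_1u_2\le CE_1E_2\) at the equilibrium. By (A3), the function \(\zeta=p[z^*]=Dp[u^*]\) satisfies

\[
\zeta_1\asymp E_1,\qquad \zeta_2\asymp E_2. \tag{A10}
\]

Setting \(\varphi=0\) gives \(-\partial_\eta z^*\asymp\sin\eta\) on \([0,\pi/2]\), and by symmetry on \([0,\pi]\). So the equilibria \(a_R^*\) are topographic.

Put \(V=1/g'(u^*)\). The Hessian of \(L\) in the output coordinates is \(Q(\psi)=\langle\psi,(V-S-T)\psi\rangle\), and \((V-S-T)\zeta=0\). We claim that, under (H4),

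\[
Q(\psi)\ge c\,\operatorname{dist}_{L^2}(\psi,\mathbb R\zeta)^2 . \tag{A11}
\]

The operator \(V-S-T\) commutes with the half turn of each angle, with simultaneous reflection, and with simultaneous rotation. So we may treat the corresponding orthogonal subspaces of \(L^2\) separately. We use the ground state identity for a symmetric kernel \(K\) and a positive function \(\zeta\):

\[
\int(K\zeta)\,\zeta\chi^2-\langle\chi\zeta,K(\chi\zeta)\rangle=\tfrac12\iint K\,\zeta\zeta'(\chi-\chi')^2. \tag{A12}
\]

Here primes denote evaluation at the second variable.

*Case 1: \(\psi\in\mathcal H^-\).* On components, \(V\) has diagonal entries \(V_+\) and off-diagonal entries \(-V_-\), where

\[
V_\pm=\tfrac12\big[1/g'(u_1+u_2)\pm1/g'(u_1-u_2)\big].
\]

Thus \(V_-\ge0\) on \(\Omega\), and \(V_-\ge c\) on \(\Omega'\). Write \(\psi_j=\chi_j\zeta_j\), and eliminate \(V_+\) using \((V-S-T)\zeta=0\). Then (A12), (A10) and Lemma 1 give

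\[
Q(\psi)\ge c\int_{\Omega'}(\chi_1-\chi_2)^2
+c\sum_{j=1,2}\mathbb E_j\big[\operatorname{Var}_j(\chi_j\mid y)+\operatorname{Var}_j(\chi_j\mid x)\big].
\]

The subscript \(j\) refers to the probability measure on \(\Omega\) with density proportional to \(E_j^2\). This is a product measure in \(x\) and \(y\). So the \(j\)th summand is at least \(\operatorname{Var}_j\chi_j\), by the inequality of Efron and Stein (1981). The first term then controls the difference between the two means. For a suitable constant \(\alpha\), therefore,

\[
Q(\psi)\ge c\sum_j\int_\Omega(\chi_j-\alpha)^2E_j^2\ge c\|\psi-\alpha\zeta\|_2^2 .
\]

*Case 2: \(\psi\in\mathcal H^+\) has frequency \(m\ge1\) under simultaneous rotation.* Rotation by \(\pi/2m\) preserves \(Q\) and the norm. It carries \(\psi\) to an element of \(\mathcal H^-\) orthogonal to \(\zeta\). So Case 1 gives \(Q(\psi)\ge c\|\psi\|_2^2\).

*Case 3: \(\psi\in\mathcal H^+\) has frequency zero.* Write \(\psi=\chi z^*\) on \(0\le\eta\le\pi/2\), where \(z^*\asymp\cos\eta\). Since \((S+T)z^*=u^*\), (A12) expresses \(Q(\psi)\) as \(\int(V-u^*/z^*)\psi^2\) plus two nonnegative terms.

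For each \(\rho\), the term from \(S\) controls the variance of \(\chi\) under \(\cos^2\eta\,d\eta\,dr\). By strict concavity of \(g\), the function \(V-u^*/z^*\) is nonnegative, and is at least \(c\) for \(\eta\le\pi/4\). This controls the mean of \(\chi\). So \(Q(\psi)\ge c\|\psi\|_2^2\).

Cases 1–3 prove (A11) for functions antiperiodic in both angles.

*Case 4: \(\psi\) has period \(\pi\) in at least one angle, say \(\theta\).* Expand it in even harmonics \(\psi_me^{im\theta}\). By (H4),

\[
\langle\psi\cos\theta,S(\psi\cos\theta)\rangle+\langle\psi\sin\theta,S(\psi\sin\theta)\rangle
=\sum_m\big\langle\psi_m,\tfrac12(S_{m-1}+S_{m+1})\psi_m\big\rangle\ge\langle\psi,S\psi\rangle .
\]

Functions of \(\theta\) commute with \(V\) and \(T\), so

\[
Q(\psi)\ge Q(\psi\cos\theta)+Q(\psi\sin\theta). \tag{A13}
\]

Suppose \(\psi\) is antiperiodic in \(\varphi\). Then (A11) applies to both terms on the right. The functions \(\zeta\cos\theta\) and \(\zeta\sin\theta\) are orthogonal, and each has squared norm \(\|\zeta\|_2^2/2\). Bessel's inequality gives

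\[
Q(\psi)\ge c\Big(\|\psi\|_2^2-\frac{\langle\psi,\zeta\cos\theta\rangle^2+\langle\psi,\zeta\sin\theta\rangle^2}{\|\zeta\|_2^2}\Big)\ge\frac c2\|\psi\|_2^2 .
\]

The same holds with the angles exchanged. If \(\psi\) has period \(\pi\) in both angles, (A13) reduces it to that case. This proves (A11).

Now \(\langle h,JAh\rangle=-Q(Jh)\) and \(Jp[a^*]=\zeta\). So \(A\) has the simple eigenvalue zero, with eigenfunction \(p[a^*]\), and the rest of its spectrum lies below \(-c\). By Lemma 3 we can fix \(\tau\) with \(\|e^{\tau A}-\Pi\|\le1/4\) on \(\mathcal B\). If \(\|a-a^*\|=d\), then

\[
\|\Phi_\tau(a)-a^*-\alpha\,p[a^*]\|\le d/4+O(d^2)
\]

for some \(|\alpha|\le Cd\). The function \(a^*+\alpha p[a^*]\) differs by \(o(d)\) from \(a^*\) rotated through \(\alpha\). This proves the theorem for \(R=I\), and symmetry gives the rest. ∎

### A4. Proof of the Ordering Theorem

Normalize as in (7), so that \(R=I\). The linearization at zero is \(A=-I+\kappa S(I-\kappa T)^{-1}\). Its spectrum consists of the numbers \(-1+\kappa s/(1-\kappa s')\), with \(s\) in the spectrum of \(S\) and \(s'\) in that of \(T\). So Lemma 3 applies with \(\mu_0=\mu\), \(\Pi=P\) and some \(\nu\in(0,\mu)\).

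Write (3) as \(\dot a=Aa+\mathcal N(a)\). Near zero,

\[
\|\mathcal N(a)-\mathcal N(a')\|\le C(\|a\|+\|a'\|)\|a-a'\| .
\]

Let \(a(t)\) and \(\hat a(t)\) start at \(\varepsilon a_0\) and \(\varepsilon Pa_0\). Fix a small \(\delta>0\), independent of \(\varepsilon\), and define \(t_\varepsilon\) by \(\varepsilon e^{\mu t_\varepsilon}=\delta\). Variation of constants and a continuity argument give, for \(t\le t_\varepsilon\),

\[
\|a(t)\|\le C\varepsilon e^{\mu t},\qquad \|a(t)-\varepsilon e^{tA}a_0\|\le C(\varepsilon e^{\mu t})^2, \tag{A14}
\]

and likewise for \(\hat a\). The quantity \(\Delta(t)=\|a(t)-\hat a(t)\|/(\varepsilon e^{\mu t})\) therefore satisfies

\[
\Delta(t)\le Ce^{-(\mu-\nu)t}+C\int_0^t\varepsilon e^{\mu s}\Delta(s)\,ds .
\]

Gronwall's inequality gives \(\Delta(t_\varepsilon)\le Ce^{-(\mu-\nu)t_\varepsilon}\), which tends to zero with \(\varepsilon\). So for each fixed \(\tau\ge0\),

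\[
\|a(t_\varepsilon+\tau)-\hat a(t_\varepsilon+\tau)\|\to0\qquad(\varepsilon\to0). \tag{A15}
\]

The solution \(\hat a\) lies in \(\mathcal C_k\), where \(k\) is the condition number of \(M\). By (A1) and (A5), \(p[\hat a]\preceq CE\) at all times. By (A2) and (A14), \(L(\hat a(t_\varepsilon))\le-c\delta^2\).

Theorem 2 thus applies from time \(t_\varepsilon\), with constants independent of \(\varepsilon\). So \(\hat a(t_\varepsilon+\tau)\to a^*\) as \(\tau\to\infty\), uniformly in \(\varepsilon\). With (A15), this proves (a).

Under (H4), once the solution is within \(d\le\delta_0\) of \(a^*\), we iterate Theorem 3. The distances halve at each step, and the rotations converge geometrically, with total change at most \(2Cd\). By (a) we may take \(d\to0\) as \(\varepsilon\to0\). This proves (b). ∎

All these estimates are uniform when \(\|a_0\|\) is bounded above and the singular values of \(M(a_0)\) are bounded below.

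### A5. Proof of Theorem 4

Identify finite arrays with step functions on cells centered at the grid points. Mark the quantities of the finite network with a tilde, and let \(o(1)\) refer to \(n,N\to\infty\).

The kernels \(\tilde S,\tilde T\) converge uniformly to \(S,T\). They come from symmetric circulant matrices. So for large \(n,N\) their leading eigenvalues are exactly double, with the sampled sine and cosine as eigenvectors. Lemma 2 holds with uniform constants. The two variation of constants estimates in Lemma 3 give \(\|e^{t\tilde A}\|\le Ce^{\tilde\mu t}\) at zero with a uniform \(C\), because \(\kappa\lambda_S-1<\mu\). Hence (A14) holds uniformly as well.

Also \(\tilde F(a)=F(a+(\tilde T-T)\tilde F(a))=F(a)+o(1)\), uniformly in \(a\). So the two flows differ by \(o(1)\) on bounded time intervals.

*Reaching \(\Gamma\).* Write the initial state as \(\varepsilon a_0\). Its projection \(\tilde Pa_0\) is a sampled function \(\mathbf n(\theta)^\top M\mathbf n(\varphi)\). The vectors \(\sum_\alpha\xi(\theta_\alpha)\cos\theta_\alpha\) and \(\sum_\alpha\xi(\theta_\alpha)\sin\theta_\alpha\) are orthogonal and have equal nonzero length. So the entries of \(M\) are independent centered Gaussians of equal variance.

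Choose \(k\), independent of \(n,N\), so that the condition number of \(M\) is at most \(k\) with probability at least \(1-\delta/2\). It suffices to prove the conclusion for each such sample and all small \(\varepsilon\). Rescale \(\varepsilon\) so that the larger singular value of \(M\) is one.

Let \(\mathcal K\) be the set of \(a'\in\mathcal B\) with \(\|a'\|\le2\) and both singular values of \(M(a')\) at least \(1/2k\). By Section A4, for each small \(\varepsilon_1\) there is a time at which the continuum flow carries all of \(\varepsilon_1\mathcal K\) to within \(\delta_0/2\) of \(\Gamma\).

For the given sample, \(e^{-\tilde\mu t}e^{t\tilde A}a_0\to\tilde Pa_0\). So if \(t_1\) is large and then \(\varepsilon\) is small, the state at time \(t_1\) is \(\varepsilon e^{\tilde\mu t_1}a_0'\) with \(\|a_0'-\tilde Pa_0\|\le\varepsilon_1\). Apply (A14) from that time on. When \(\varepsilon e^{\tilde\mu t}=\varepsilon_1\), the state is \(\varepsilon_1(\tilde Pa_0+O(\varepsilon_1))\), with a uniform constant. It lies in \(\varepsilon_1\mathcal K\) if we first fix \(\varepsilon_1\) small and then take \(n,N\) large.

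The finite solution therefore comes within \(\delta_0\) of \(\Gamma\). By Theorem 3, each further interval of length \(\tau\) takes its distance \(d\) from \(\Gamma\) to at most \(d/2+o(1)\). So all its limit points lie within \(o(1)\) of \(\Gamma\). They are equilibria, because \(L\) is a strict Lyapunov function for the finite system.

*Exact order.* Let \(\tilde a\) be such an equilibrium, close to \(a_R^*\), and put

\[
d_j=\frac N{2\pi}\big[\tilde a(\cdot,\varphi_{j+1})-\tilde a(\cdot,\varphi_j)\big].
\]

Subtracting the equilibrium equations of neighboring units gives

\[
d_j=\tilde S\tilde D_j(d_j+h_j).
\]

Here \(h_j\) is the corresponding difference quotient of \(\tilde T\tilde z\), and \(\tilde D_j\) is a value of \(g'\) between the two activities. Since the kernel \(T\) is continuously differentiable,

\[
h_j=\partial_\varphi Tz_R^*(\cdot,\varphi_j)+o(1),\qquad \tilde D_j=D(\cdot,\varphi_j)+o(1),
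\]

uniformly, where \(D=g'(u_R^*)\).

The function \(\partial_\varphi a_R^*(\cdot,\varphi_j)\) solves the limiting equation. By the last assertion of Lemma 3, with \(\nu<0\), the operators \(I-SD(\cdot,\varphi)\) have uniformly bounded inverses. Hence \(d_j=\partial_\varphi a_R^*(\cdot,\varphi_j)+o(1)\).

Finally, \(\int a_R^*(\theta,\varphi)e^{i\theta}d\theta=c\,e^{iR\varphi}\) with \(c>0\). So the ratio of these Fourier coefficients for units \(j+1\) and \(j\) of \(\tilde a\) is

\[
1+\frac{2\pi}{N}\big(i\det R+o(1)\big).
\]

Taking arguments gives the inequalities of Theorem 4, strictly, at every limit point. The limit set is compact and connected. So the sign is the same throughout it, and the inequalities hold for all large \(t\). ∎
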